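# Certifying Fairness from a Self-Selected Benchmark Is as Hard as Learning the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who publishes $K$ of its $N$ records as evidence of fairness can choose which records to publish. Fukuchi, Hara, and Maehara showed that this choice can evade particular statistical tests. We determine when it can evade all of them.

For every data distribution and every model class, we construct an attack in which the decision rule combines at most three models and is fixed before the data arrive. From $N=(2+o(1))K$ genuine records of this rule, the attack selects a benchmark that is distributed, up to vanishing error, as an honest sample of a fair rule. The rule can be made unfair as long as $K$ is below a local metric entropy of the class. Conversely, a simple detector succeeds once $K$ exceeds the corresponding entropy of the rules it must guard against.

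It follows that if $K$ self-selected records suffice to certify fairness, then about $2K$ random records suffice to copy the model. In some natural settings the benchmark itself suffices.

## 1 Introduction

**Background.** A fairness audit often relies on data supplied by the audited party. Forging a record is risky, because the person concerned can check it. Omitting a record is much safer.

Fukuchi, Hara, and Maehara [9] formalized this risk. In their setting, a decision-maker wishes to keep its system confidential, and publishes only a subset of its records, the *benchmark*. A *detector* who knows the population tries to decide whether the benchmark is honest. They proposed *stealthily biased sampling*, which selects a fair-looking subset by minimizing a Wasserstein distance. They analyzed it against the Kolmogorov–Smirnov test. Lafargue et al. [14] developed further attacks and evaluated them against a larger collection of tests.

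**Risk of Undetectable Fraud.** Passing a list of tests does not make a fraud undetectable. Suppose that a decision-maker claims to use a fair rule $g$, but departs from it on a set $A$ of applicants. A benchmark consistent with $g$ has a hole at $A$. A detector can search for holes, and it can use any knowledge about the models that the decision-maker is able to deploy. We therefore study the following question.

**Problem 1 (Benchmark certification problem (informal)).** Given a population and a model class, how large must a self-selected benchmark be before some detector can trust it? Can a benchmark of that size keep the model confidential?

**Related Attacks.** In manipulation-proof auditing [22, 11, 10, 21], and in recent attacks on cryptographic certification [18], the audit points are determined first. The model or its answers then adapt to them. Here the order is reversed: the rule is fixed first, and only the selection adapts.

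Strategic selection of samples has been studied in [23, 7]. The closest technical precedents are lower bounds against adaptive contamination. Blanc and Valiant [4] show that estimating the support size of a uniform distribution on a subset of $m$ points needs $\tilde\Omega(m)$ samples under adaptive deletion. Under oblivious deletion, $\tilde O(\sqrt m)$ samples suffice. Canonne et al. [6] separate adaptive from oblivious contamination in Gaussian mean testing. These lower bounds concern specific problems. We are not aware of an earlier answer to Problem 1 for general classes and distributions.

**Our Contributions.** First, we give a sampler that removes a secret set from an i.i.d. stream and leaves a stream that is again *exactly* i.i.d. with the same law. It applies to the set on which two models disagree, whatever the class and the distribution. (Section 3 and Theorem 5)

Second, we answer Problem 1. Let $\mathcal H$ be any class, and let $\mathcal F$ consist of the rules that combine the sensitive attribute with three members of $\mathcal H$. For $N=3K$, the benchmark size needed to exclude unfairness $\varepsilon$ lies between
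$$\tfrac18\,\Lambda(\mathcal H,2\varepsilon)\qquad\text{and}\qquad 64\,\Lambda(\mathcal F,c\varepsilon),$$
up to an additive constant. Here $\Lambda$ is a local metric entropy, and $c$ depends only on the group proportions. The lower bound holds for every detector, including one who is shown the claimed fair rule in full. (Theorem 7)

Third, we show that certification implies extraction. If $K$ records suffice for an audit, then about $2K$ records suffice to reconstruct any member of $\mathcal H$ with error $O(\varepsilon+1/K)$. A converse holds up to a logarithm. We also show that withholding an arbitrarily small fraction of the records is enough for a weaker attack. (Theorems 8 and 9)

Finally, we obtain the order of the threshold for linear rules and for nonparametric classes. We also exhibit a setting in which every benchmark large enough for an audit reveals the model. (Section 5)

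## 2 Preliminaries

**Rules and Fairness.** Let $(\mathcal X,P)$ be a probability space. Let $s:\mathcal X\to\{0,1\}$ be the sensitive attribute, with $p=\min_aP(s=a)>0$. A *rule* is a measurable map $f:\mathcal X\to\{0,1\}$. Put
$$\rho(f,g)=P(f\ne g),\qquad \Delta(f)=P(f=1\mid s=1)-P(f=1\mid s=0).$$
The demographic parity gap is $\mathrm{DP}(f)=|\Delta(f)|$, and $f$ is *fair* if $\mathrm{DP}(f)=0$. We have
$$|\Delta(f)-\Delta(g)|\le\rho(f,g)/p. \tag{2.1}$$

Given a rule $g$ and a set $A$, consider the two rules that equal $g$ outside $A$ and equal $s$, respectively $1-s$, on $A$. Their values of $\Delta$ differ by $P(A\mid s=1)+P(A\mid s=0)\ge P(A)$. Hence one of them, which we denote by $g_A$, satisfies
$$|\Delta(g_A)-\Delta(g)|\ge P(A)/2. \tag{2.2}$$
For example, $g_{\{h\ne h'\}}$ consults two models and decides by the sensitive attribute when they disagree.

We write $\mathcal H^{[j]}$ for the class of rules $\varphi(s,h_1,\dots,h_j)$ with $\varphi$ Boolean and $h_1,\dots,h_j\in\mathcal H$.

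**Audits.** The decision-maker fixes a rule $f$ in a class $\mathcal F$. It then receives the dataset $D=((x_i,f(x_i)))_{i\le N}$, where the $x_i$ are i.i.d. from $P$. It publishes a list $Z$ of $K$ of these records. An honest decision-maker publishes the first $K$, whose law we denote by $Q_f^K$.

A detector is a randomized test of $Z$. Both parties know $P,\mathcal F,K,N$, and neither is computationally restricted. A detector is an *$\varepsilon$-audit for $(\mathcal F,K,N)$* if the following hold.

1. For every fair $g\in\mathcal F$, it accepts the honest benchmark with probability at least $2/3$.
2. For every $f\in\mathcal F$ with $\mathrm{DP}(f)\ge\varepsilon$ and every selection strategy, it accepts with probability at most $1/3$.

An audit for $N$ is also an audit for every $N'\in[K,N]$, since a strategy may ignore records.

**Local Entropy.** A set of rules is *$\varepsilon$-separated* if distinct members have distance $\rho\ge\varepsilon$. Let $M(\mathcal H,\varepsilon)$ be the supremum of the sizes of such subsets of $\mathcal H$. Define
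$$\Lambda(\mathcal H,\varepsilon)=\sup\left\{\frac{\ln|T|}{\operatorname{diam}T}\;:\;T\subseteq\mathcal H\text{ is $\varepsilon$-separated},\ 2\le|T|<\infty\right\},$$
with $\sup\emptyset=0$. Then $\ln M(\mathcal H,\varepsilon)\le\Lambda(\mathcal H,\varepsilon)\le\varepsilon^{-1}\ln M(\mathcal H,\varepsilon)$. This quantity is a form of the local entropy of Le Cam and Birgé [15, 3]; see also [5].

We say that $\mathcal H$ is *learnable from $m$ records with error $\delta$* if some algorithm, given a sample from $Q_h^m$ for any $h\in\mathcal H$, outputs $\hat h$ with $\rho(\hat h,h)\le\delta$ with probability at least $2/3$. The algorithm knows $P$ and $\mathcal H$.

## 3 Algorithm for Undetectable Sampling

**Problem Formulation.** Let $(A_\omega)_{\omega\in\Omega}$ be a jointly measurable family of subsets of $\mathcal X$. The decision-maker draws a secret $\omega$ and deploys a rule that equals $g$ outside $A_\omega$. To imitate an honest user of $g$, it must solve the following problem.

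**Problem 2 (Erasure problem).** Choose a law for $\omega$. Then select $K$ out of $N$ i.i.d. points, drawn independently of $\omega$, so that the selected points avoid $A_\omega$ and have joint law $P^K$.

The joint law is averaged over the secret. This is unavoidable, since a detector who knows the deployed rule needs no benchmark.

Simply dropping the points of $A_\omega$ does not solve the problem. Suppose that $P$ is uniform on $m$ points. Any i.i.d. sample that avoids a constant fraction of them is exposed by a uniformity test at size $O(\sqrt m)$ [19]. Our attack survives to size $\Omega(m)$ in this case. Its records must therefore be dependent given $\omega$.

We start from a probability measure $\pi$ on $\Omega$ with the following property.

**Assumption 3 ($\alpha$-avoidability).** There is $\alpha\in(0,1]$ such that, for all $j\ge0$ and all $x_1,\dots,x_j,x\in\mathcal X$,
$$\pi\{\omega:x_1,\dots,x_j,x\notin A_\omega\}\ \ge\ \alpha\,\pi\{\omega:x_1,\dots,x_j\notin A_\omega\}.$$

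Conditions of this shape occur in the theory of stochastic domination [17]. Part (a) of the next lemma shows that every model class supplies an example.

**Lemma 4.** Assumption 3 holds in each of the following cases.

- **(a)** $A=\{h\ne h'\}$, where $h,h'$ are i.i.d. from any law on a finite set of rules. Here $\alpha=1/2$.
- **(b)** $A$ is the intersection of $k$ independent sets as in (a). Here $\alpha=1-2^{-k}$.
- **(c)** $A=\{x:|\omega\cdot\xi(x)|\ge1/2\}$, where $\omega\sim\mathcal N(0,I_d/d)$ and $\|\xi(x)\|=\sqrt d$ for all $x$. Here $\alpha=0.38$.

**Sampling Algorithm.** Let $N>K/\alpha$ and put $R=(N+K/\alpha)/2$. Choose an integer $n$ so large that $\theta=R/n$ is at most $1-R/N$. Write $b_\omega(x)=\mathbb I(x\notin A_\omega)$.

Before seeing any data, draw the secret $\omega^*$ from
$$\mu_0(d\omega)\ \propto\ \bigl(1-\theta+\theta P(A_\omega)\bigr)^{-n}\,\pi(d\omega). \tag{3.1}$$
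Then perform the following round for $t=0,\dots,n-1$.

1. Put $a_t(x)=\alpha\big/\int b_\omega(x)\,\mu_t(d\omega)$.
2. With probability $\theta$, read the next unread record. If its feature is $x$, keep it with probability $a_t(x)\,b_{\omega^*}(x)$.
3. Define the probability measure $\mu_{t+1}$ by
$$\mu_{t+1}(d\omega)\ \propto\ \begin{cases}b_\omega(x)\,\mu_t(d\omega)&\text{if a record with feature $x$ was kept},\\[2pt] \bigl(1-\theta\int a_tb_\omega\,dP\bigr)\,\mu_t(d\omega)&\text{if nothing was kept.}\end{cases}$$

Publish the first $K$ kept records. If the dataset runs out, or fewer than $K$ records are kept, publish the first $K$ records of $D$.

The measure $\mu_t$ is the posterior of an observer who sees what has been kept in each round. Step 1 favors the points that this observer suspects to lie in the hole, by exactly the amount that cancels the suspicion. Acting inconspicuously with respect to an observer's posterior is an idea from models of insider trading [13, 1].

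The difficulty is to ensure that $a_t\le1$. A round in which nothing is kept is evidence that the hole is large. Accumulated evidence could make the observer nearly certain that some point lies in it. The prior (3.1) is chosen to offset this evidence in advance, with one factor for each round. The proof makes this precise by exhibiting a cone of densities that the posterior never leaves.

## 4 Stealthiness of Sampling

All proofs are in the appendix. Recall that the advantage of any detector in distinguishing two laws is at most half their total variation distance $\mathrm{TV}$.

**Stealthiness against Every Detector.**

**Theorem 5.** Suppose that Assumption 3 holds and $N>K/\alpha$. Then $a_t\le1$ throughout, so the algorithm is well defined. If the deployed rule equals $g$ outside $A_{\omega^*}$, then
$$\mathrm{TV}\bigl(\mathrm{law}(Z),Q_g^K\bigr)\le\beta:=2\exp\left(-\frac{(\alpha N-K)^2}{8\alpha N}\right).$$
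Moreover, $\mu_0(d\omega)\propto\psi(P(A_\omega))\,\pi(d\omega)$ for a function $\psi$ with $e^{-Nr}\le\psi(r)\le1$.

The error $\beta$ comes only from the possibility of running short of records. Applying the theorem to a pair of models gives the general attack.

**Theorem 6.** Let $g$ be any rule, let $T$ be any nonempty finite set of rules, and let $N>2K$. There is a random pair $(h,h')\in T\times T$, drawn before the data, such that a user of $g_{\{h\ne h'\}}$ can publish a benchmark with
$$\mathrm{TV}\bigl(\mathrm{law}(Z),Q_g^K\bigr)\le2e^{-(N-2K)^2/(16N)},$$
and
$$\Pr(h=h')\ \le\ \frac{|T|}{\sum_{u,v\in T}e^{-N\rho(u,v)}}\ \le\ \frac{e^{N\operatorname{diam}T}}{|T|}. \tag{4.1}$$

Suppose that $g$ is fair, $T$ is $2\varepsilon$-separated, and $\ln|T|$ is well above $N\operatorname{diam}T$. By (2.2), the deployed rule then has $\mathrm{DP}\ge\varepsilon$ with high probability, and yet no test distinguishes its benchmark from an honest one. The same holds for anything computed from $g$ and $Z$, including explanations, other fairness metrics, and interactive proofs about the published records.

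The ratio $2$ is optimal for erasing disagreement sets, because distinct parity functions disagree on half of the cube. The sum in (4.1) is the quadratic form that appears in the theory of maximum diversity [16].

**The Detectability Threshold.** The following is our main result.

**Theorem 7.**

**(a)** Let $\mathcal F$ contain a fair rule $g$ and the rules $g_{\{h\ne h'\}}$ for all $h,h'\in\mathcal H$. Suppose that $N\ge2K+7\sqrt N$ and that an $\varepsilon$-audit for $(\mathcal F,K,N)$ exists. Then
$$\Lambda(\mathcal H,2\varepsilon)\le N+5K.$$
In particular, if $N\ge3K$ and $K\ge147$, then an $\varepsilon$-audit requires $K\ge\Lambda(\mathcal H,2\varepsilon)/8$.

**(b)** For every class $\mathcal F$ and all $N\ge K$, an $\varepsilon$-audit exists if
$$K\ge64\,\Lambda\left(\mathcal F,\frac{p\varepsilon K}{120N}\right).$$

The condition on $\mathcal F$ in (a) holds for $\mathcal H^{[2]}$ with $g\equiv0$, and for $\mathcal H^{[3]}$ with any fair $g\in\mathcal H$. The proof uses only that the detector accepts this one rule $g$. Disclosing $g$ therefore does not help.

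Some condition on $\mathcal F$ is necessary: a class containing only fair rules is trivial to audit, whatever its entropy. Part (b) is a local entropy argument of the classical kind, and shows that the attack in (a) has the right order.

One consequence is a dichotomy. For $N=3K$, the class $\mathcal H^{[3]}$ has $\varepsilon$-audits for every $\varepsilon>0$ and all sufficiently large $K$ if and only if $M(\mathcal H,\varepsilon)<\infty$ for every $\varepsilon>0$. This is exactly the criterion of Benedek and Itai [2] for learnability under $P$.

**Certification versus Confidentiality.** The connection with learning is also quantitative.

**Theorem 8.**

**(a)** Assume the hypotheses of Theorem 7(a), and let $\eta\in(0,1]$. Then $\mathcal H$ is learnable from $(1+\eta)\bigl(2K+O(\sqrt K)\bigr)$ records with error $C_\eta(\varepsilon+1/K)$. The constant $C_\eta$ depends only on $\eta$, and the implied constant is absolute.

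**(b)** Let $\delta\in(0,1]$. If $\mathcal F$ is learnable from $m$ records with error $\delta/3$, then
$$\Lambda(\mathcal F,\delta)\le m\bigl(1+3\ln(1/\delta)\bigr)+(\ln3)/\delta.$$

By (b) and Theorem 7(b), learning implies certification at a logarithmic cost. For comparison, a detector who draws the sample herself needs only $O(1/(p\varepsilon^2))$ records for any class. Letting the decision-maker select the records raises the cost from that of estimating one number to that of learning the whole rule.

**Withholding Few Records.** Theorem 6 withholds half of the dataset. Any positive fraction suffices if the rule combines more models and hides a smaller gap.

**Theorem 9.** Let $k\ge1$ and $\alpha=1-2^{-k}$. Let $g$ be a fair rule, and let $T$ be a finite $\varepsilon$-separated set of rules with
$$K/\alpha<N\le\frac{\varepsilon^k\ln|T|}{64k}.$$
There are random $h_1,h_1',\dots,h_k,h_k'\in T$, drawn before the data, with the following properties for $A=\bigcap_j\{h_j\ne h_j'\}$.

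- A user of $g_A$ can publish a benchmark with $\mathrm{TV}(\mathrm{law}(Z),Q_g^K)\le\beta$.
- With probability at least $1-|T|^{-\varepsilon^{2k}/(128k)}$, we have $\mathrm{DP}(g_A)\ge\varepsilon^k/8$.

For example, $k=7$ allows the decision-maker to publish 99% of its records. The hidden gap does not depend on $|T|$, and the benchmark size remains linear in $\ln|T|$.

## 5 Examples

Throughout this section, $N=3K$. The first example shows that combining models is not needed for the linear rules of the kind considered in [9].

**Example 10 (Linear loan rule).** An applicant has a uniform sensitive bit $s$, a uniform income indicator $z\in\{-1,1\}$, and further features $\xi$ uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. These are independent. The lender claims the fair rule $g=\mathbb I(z>0)$ and deploys
$$f_\omega=\mathbb I(z+\omega\cdot\xi+s>1/2).$$

There is an absolute $c>0$ such that the following holds for large $d$ and $K\le cd$. The lender can draw $\omega$ so that $\mathrm{DP}(f_\omega)\ge0.2$ with probability at least $1-2e^{-cd}$, while its benchmark is within $2e^{-K/500}$ of $Q_g^K$ in total variation. Conversely, $O(d)$ records suffice for a $0.2$-audit of all linear threshold rules. The threshold is thus $\Theta(d)$. See Appendix E.

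**Example 11 (Nonparametric classes).** Fix $p$, and suppose that $c_1\varepsilon^{-\kappa}\le\ln M(\mathcal H,\varepsilon)\le c_2\varepsilon^{-\kappa}$ for small $\varepsilon$, where $c_1,c_2,\kappa>0$.

Cover a largest $\varepsilon$-separated set by at most $M(\mathcal H,L\varepsilon)$ balls of radius $L\varepsilon$. For a large constant $L$, one ball contains at least $\exp(c_1\varepsilon^{-\kappa}/2)$ of its members. Hence $\Lambda(\mathcal H,\varepsilon)=\Omega(\varepsilon^{-1-\kappa})$. Approximating each of three models separately gives $M(\mathcal H^{[3]},\varepsilon)\le2^{16}M(\mathcal H,\varepsilon/6)^3$. By Theorem 7, the threshold for $\mathcal H^{[3]}$ is
$$K=\Theta(\varepsilon^{-1-\kappa}).$$

Monotone rules in $d\ge2$ features uniform on $[0,1]^d$ have $\kappa=d-1$ [8, §8.3]. The gap that can be hidden is then of order $K^{-1/d}$, whereas the honest sampling error is $O(K^{-1/2})$.

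**Example 12 (The benchmark reveals the model).** Suppose that $s$ is independent of the other features, that $p<1/2$, and that the rules in $\mathcal H$ ignore $s$. Every member of $\mathcal H$ is then fair.

Let $K$ exceed a constant depending on $p$, and suppose that $\mathcal H^{[2]}$ has an $\varepsilon$-audit with $K$ records. Then the honest benchmark of any $h\in\mathcal H$, with these same $K$ records, allows $h$ to be learned with error $O_p(\varepsilon+1/K)$. See Appendix E.

## 6 Conclusion

We characterized when a self-selected benchmark is evidence of fairness, up to constants and a constant factor in the number of models that a rule combines. Below the local entropy of the class, an unfair decision-maker can imitate a fair one against every detector. A benchmark size that rules this out is, within a factor of about two, enough to copy the model. An audit that is to be both reliable and confidential therefore needs something beyond the decision-maker's own selection, such as records drawn by the auditor.

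Our results are information-theoretic, and we do not claim that the sampler or the detector is efficient. The attacker also designs its rule: we show that some unfair rule passes each detector, not that every unfair rule does. It remains open whether the gap $\varepsilon^k/8$ in Theorem 9 can be made linear in $\varepsilon$.

# Appendix

## A Proofs of Lemma 4 and Theorems 5 and 6

**Proof of Lemma 4.** (a) Let $\nu$ be the common law of $h$ and $h'$. Partition the rules into cells $C$ according to their values at $x_1,\dots,x_j$. These points all avoid $A$ with probability $\sum_C\nu(C)^2$. The point $x$ splits each cell into two parts $C_0,C_1$, and $\nu(C_0)^2+\nu(C_1)^2\ge\nu(C)^2/2$.

(b) Let $A_1,A_2$ be independent random sets satisfying Assumption 3 with constants $\alpha_1,\alpha_2$. Let $E$ be the event that $x_1,\dots,x_j\notin A_1\cap A_2$. For fixed $A_2$, this event says that $A_1$ avoids a fixed finite set, and the same holds with the roles exchanged. Conditioning first on $A_2$ and then on $A_1$ gives
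$$\Pr(x\in A_1\cap A_2,\,E)\le(1-\alpha_1)\Pr(x\in A_2,\,E)\le(1-\alpha_1)(1-\alpha_2)\Pr(E).$$
The claim follows by induction on $k$.

(c) Šidák's inequality [20] states that centered jointly Gaussian variables $G_0,\dots,G_j$ satisfy, for $\tau>0$,
$$\Pr\Bigl(\max_{0\le i\le j}|G_i|<\tau\Bigr)\ge\Pr(|G_0|<\tau)\,\Pr\Bigl(\max_{1\le i\le j}|G_i|<\tau\Bigr).$$
Apply it with $\tau=1/2$, $G_0=\omega\cdot\xi(x)$, and $G_i=\omega\cdot\xi(x_i)$. The variable $G_0$ is standard normal, so $\Pr(|G_0|<1/2)>0.38$. ∎

**Proof of Theorem 5.** Extend the dataset to an infinite i.i.d. stream, so that all $n$ rounds can be performed.

*Step 1: a cone of densities.* Let $\mathcal C$ be the set of functions on $\Omega$ of the form
$$w(\omega)=\sum_{j\ge0}\int_{\mathcal X^j}b_\omega(x_1)\cdots b_\omega(x_j)\,\sigma_j(dx_1,\dots,dx_j),$$
where the $\sigma_j$ are nonnegative measures whose masses have a finite sum. The term $j=0$ is a nonnegative constant.

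The set $\mathcal C$ is closed under nonnegative linear combinations. It is closed under products, by taking product measures. It contains $\omega\mapsto b_\omega(x)$ for every $x$, by taking a point mass. Integrating Assumption 3 against each $\sigma_j$ and summing, we get
$$\int w(\omega)\,b_\omega(x)\,\pi(d\omega)\ge\alpha\int w\,d\pi\qquad(w\in\mathcal C,\ x\in\mathcal X). \tag{A.1}$$

Put $U(\omega)=\theta\int b_\omega\,dP$. Its power $U^j$ is represented by a measure of mass $\theta^j$, and $\theta<1$. Hence
$$\frac1{1-U}=\sum_{j\ge0}U^j\in\mathcal C. \tag{A.2}$$
For measurable $a:\mathcal X\to[0,1]$, put $U_a(\omega)=\theta\int ab_\omega\,dP$. Then $U-U_a=\theta\int(1-a)b_\omega\,dP$ belongs to $\mathcal C$. Therefore
$$\frac{1-U_a}{1-U}=1+\frac{U-U_a}{1-U}\in\mathcal C. \tag{A.3}$$

*Step 2: the density of $\mu_t$ stays in the cone.* We claim that, for every history and every $t\le n$,
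$$\mu_t\ \propto\ c_t\,(1-U)^{-(n-t)}\,\pi\quad\text{for some }c_t\in\mathcal C, \tag{A.4}$$
with a positive normalizing constant. For $t=0$, this is (3.1) with $c_0=1$.

Suppose that (A.4) holds for some $t<n$. By (A.2), the density of $\mu_t$ lies in $\mathcal C$. By (A.1), $\int b_\omega(x)\,\mu_t(d\omega)\ge\alpha$ for every $x$. Thus $a_t\le1$, and the round is well defined.

If a record with feature $x$ is kept, take $c_{t+1}=c_t\,b_\omega(x)/(1-U)$. Otherwise, take $c_{t+1}=c_t(1-U_{a_t})/(1-U)$. Both functions lie in $\mathcal C$, by (A.2) and (A.3). The update factor has $\mu_t$-mean at least $\alpha$ in the first case and at least $1-\theta$ in the second. The normalizing constant therefore stays positive, which proves the claim.

*Step 3: the outcomes are i.i.d.* Let $O_t$ be the feature kept in round $t$, and put $O_t=\bot$ if nothing is kept. The next unread record is independent of the past and of $\omega^*$. Hence, given $\omega^*=\omega$ and $O_0,\dots,O_{t-1}$, the outcome $O_t$ has law
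$$\theta\,a_t(x)\,b_\omega(x)\,P(dx)+\bigl(1-U_{a_t}(\omega)\bigr)\delta_\bot. \tag{A.5}$$
The function $a_t$ depends only on the earlier outcomes. By Bayes' rule and induction, $\mu_t$ is the conditional law of $\omega^*$ given these outcomes. Averaging (A.5) over $\mu_t$ and using the definition of $a_t$ gives
$$\theta\alpha\,P(dx)+(1-\theta\alpha)\,\delta_\bot.$$
This law does not depend on the past, so the outcomes are i.i.d.

Let $Y$ be the list of the first $K$ kept features, padded with independent draws from $P$ if there are too few. Then $Y$ has law exactly $P^K$.

*Step 4: running short.* Put $\tau=(N-K/\alpha)/2$. The number of records read is binomial with mean $R=N-\tau$. The number kept is binomial with mean $\alpha R=K+\alpha\tau$. Chernoff bounds give
$$\Pr(\text{more than $N$ are read})\le e^{-\tau^2/(2N)},\qquad\Pr(\text{fewer than $K$ are kept})\le e^{-\alpha\tau^2/(2N)}.$$
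The sum is at most $\beta$. Outside these two events, the published features are $Y$. They avoid $A_{\omega^*}$, so their decisions are those of $g$. This proves the total variation bound.

Finally, (3.1) has the stated form with $\psi(r)=\bigl(1+\theta r/(1-\theta)\bigr)^{-n}$. Since $n\theta/(1-\theta)=R/(1-\theta)\le N$, we have $e^{-Nr}\le\psi(r)\le1$. ∎

**Proof of Theorem 6.** Apply Theorem 5 and Lemma 4(a), with $\pi$ uniform on $T\times T$. Since $\psi(0)=1$,
$$\mu_0(h=h')=\frac{|T|}{\sum_{u,v\in T}\psi(\rho(u,v))}.$$
The lower bound on $\psi$ gives (4.1). ∎

## B Proof of Theorem 7

**(a)** Let $T\subseteq\mathcal H$ be nonempty, finite, and $2\varepsilon$-separated. Run the attack of Theorem 6. Its total variation error is at most $2e^{-49/16}<1/6$, so the audit accepts it with probability at least $1/2$.

For each fixed pair $h\ne h'$, the deployed rule lies in $\mathcal F$ and has $\mathrm{DP}\ge\varepsilon$ by (2.2). Given such a pair, the audit accepts with probability at most $1/3$. Writing $q=\Pr(h=h')$, we obtain $1/2\le q+(1-q)/3$, that is, $q\ge1/4$. By (4.1),
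$$\sum_{u,v\in T}e^{-N\rho(u,v)}\le4|T|. \tag{B.1}$$
In particular, $\ln|T|\le N\operatorname{diam}T+\ln4$.

Suppose that $|T|\ge2$. Take distinct $h,h'\in T$ and put $f=g_{\{h\ne h'\}}$. The audit must distinguish the honest benchmarks of $f$ and $g$. Hence
$$1/3\le\mathrm{TV}(Q_f^K,Q_g^K)\le K\rho(f,g)\le K\operatorname{diam}T.$$
It follows that $\ln|T|\le(N+3K\ln4)\operatorname{diam}T$, which proves the first claim.

For the second claim, lower $N$ to $3K$. The condition $3K\ge2K+7\sqrt{3K}$ is equivalent to $K\ge147$.

**(b)** Put $\gamma=p\varepsilon/6$, $\delta=\gamma K/(20N)$, and $\Lambda=\Lambda(\mathcal F,\delta)$. By hypothesis, $\Lambda\le K/64$. Thus $\mathcal F$ has a finite maximal $\delta$-separated subset $S$.

Given $Z$, let $V$ be the set of $u\in S$ that disagree with at most $\gamma K/2$ published decisions. The detector rejects if $V$ is empty or $\operatorname{diam}V>2\gamma$. Otherwise, it picks $u\in V$ and accepts if and only if $|\Delta(u)|<\varepsilon/2$.

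Let $f\in\mathcal F$ be the deployed rule, and choose $u_f\in S$ with $\rho(u_f,f)<\delta$. By Markov's inequality, with probability at least $9/10$ the rule $u_f$ disagrees with at most $10N\delta=\gamma K/2$ records of the entire dataset. Call this event $E$.

On $E$, we have $u_f\in V$ for every possible benchmark. If also $\operatorname{diam}V\le2\gamma$, then $\rho(u,f)<3\gamma$, and (2.1) gives
$$|\Delta(u)-\Delta(f)|<\varepsilon/2. \tag{B.2}$$
Thus a rule with $\mathrm{DP}(f)\ge\varepsilon$ is rejected on $E$, whatever the selection strategy.

Now let the benchmark be honest. List $S$ as $u_1,u_2,\dots$ in nondecreasing order of $r_j=\rho(u_j,f)$. Then $r_1<\gamma$. For $j\ge2$, the first $j$ rules have diameter at most $2r_j$. Hence $\ln j\le2\Lambda r_j\le Kr_j/32$. If $r_j\ge\gamma$, a Chernoff bound gives
$$\Pr(u_j\in V)\le e^{-Kr_j/8}\le j^{-4}.$$
We have $\sum_{j\ge2}j^{-4}<1/10$. So, with probability at least $4/5$, the event $E$ holds and every member of $V$ is within $\gamma$ of $f$. In that case (B.2) applies, and a fair $f$ is accepted. ∎

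## C Proof of Theorem 8

**Lemma 13.** Let $\lambda,\delta>0$ and $\eta\in(0,1]$. Suppose that every finite $\delta$-separated $T\subseteq\mathcal H$ satisfies $\sum_{u,v\in T}e^{-\lambda\rho(u,v)}\le4|T|$. Then, for every integer $m\ge(1+\eta)\lambda$, the class $\mathcal H$ is learnable from $m$ records with error $L\max(\delta,1/\lambda)$. Here $L$ depends only on $\eta$.

*Proof.* Increasing $\delta$ preserves the hypothesis, so assume that $\lambda\delta\ge1$. The hypothesis gives $|T|\le4e^\lambda$. Hence there is a finite maximal $\delta$-separated set $S\subseteq\mathcal H$.

By averaging, every nonempty $T\subseteq S$ has a member $u$ with $\sum_{v\in T\setminus\{u\}}e^{-\lambda\rho(u,v)}\le3$. Place such a member of $S$ last, and repeat on the remaining rules. This orders $S$ so that
$$\sum_{v\text{ before }u}e^{-\lambda\rho(u,v)}\le3\qquad(u\in S). \tag{C.1}$$
The learner outputs the first member of $S$ that makes at most $10\delta m$ errors on the sample. If there is none, it outputs any rule.

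Choose $\tau>0$ and then $L\ge8/\eta$ so that
$$(1+\eta)\bigl(1-e^{-\tau}-10\tau/L\bigr)\ge1+\eta/2.$$
Let $h$ be the target, and choose $u\in S$ with $\rho(u,h)<\delta$. By Markov's inequality, $u$ meets the error threshold with probability at least $9/10$.

Consider $v\in S$ with $r=\rho(v,h)\ge L\delta$. By the exponential Markov inequality, $v$ meets the threshold with probability at most
$$\exp\bigl(10\tau\delta m-mr(1-e^{-\tau})\bigr)\le e^{-(1+\eta/2)\lambda r}\le e^{-\lambda\rho(u,v)}\,e^{-(\eta L/2-1)\lambda\delta}\le e^{-3}e^{-\lambda\rho(u,v)}.$$
The second inequality uses $r\ge\rho(u,v)-\delta$ and $r\ge L\delta$.

By (C.1), the probability that some such $v$ precedes $u$ and meets the threshold is at most $3e^{-3}<0.15$. The output is therefore within $L\delta$ of $h$ with probability at least $3/4$. ∎

**(a)** Let $N'$ be the least positive integer with $N'\ge2K+7\sqrt{N'}$. Then $2K<N'\le N$ and $N'=2K+O(\sqrt K)$. The audit is also an audit for $N'$, so (B.1) holds with $N'$. Apply Lemma 13 with $\lambda=N'$ and $\delta=2\varepsilon$.

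**(b)** Let $T\subseteq\mathcal F$ be finite and $\delta$-separated, with diameter $r\in[\delta,1]$. Fix $u\in T$.

For each target $h\in T$, Markov's inequality shows that its labels differ from those of $u$ in more than $3mr$ places with probability at most $1/3$. Thus, with probability at least $1/3$, they differ in at most $3mr$ places and the learner succeeds. Some fixed choice of the sample points and the learner's randomness has this property for at least $|T|/3$ targets.

These targets have distinct label vectors, because one output cannot be within $\delta/3$ of two of them. Therefore
$$\frac{|T|}3\le\sum_{j\le3mr}\binom mj\le r^{-3mr}(1+r)^m.$$
Take logarithms, divide by $r$, and use $r\ge\delta$. ∎

## D Proof of Theorem 9

Put $\ell=\ln|T|$. The hypotheses imply $\varepsilon\le1$ and $\ell\ge64k$. We first construct a law on $T$ that has small atoms and concentrates in every direction.

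For $c\in L^2(P)$, let $G(c)=\sum_{h\in T}e^{-\ell\|h-c\|^2/2}$. Projecting $c$ onto the convex hull of $T$ does not decrease $G$. Hence $G$ has a global maximizer $c$ in this compact hull. Define
$$\nu(h)=e^{-\ell\|h-c\|^2/2}/G(c).$$
Since $\|h-c\|\le1$ for all $h\in T$, every atom of $\nu$ is at most $e^{-\ell/2}$. For $\phi\in L^2(P)$ and $\tau\in\mathbb R$, the inequality $G(c+\tau\phi/\ell)\le G(c)$ reads
$$\mathbb E_{h\sim\nu}\,e^{\tau\langle h-c,\phi\rangle}\le e^{\tau^2\|\phi\|^2/(2\ell)}. \tag{D.1}$$
In particular, $\mathbb E_\nu h=c$.

Let $\pi=\nu^{2k}$. By Lemma 4(b), Theorem 5 applies and gives the total variation bound. It remains to bound from below
$$W=P(A)=\int\prod_{j=1}^k\bigl(h_j+h_j'-2h_jh_j'\bigr)\,dP.$$
Let $\bar W$ be its mean under $\pi$. By Jensen's inequality,
$$\bar W=\int\bigl(2c(1-c)\bigr)^k\,dP\ge\bigl(\mathbb E_\pi\rho(h_1,h_1')\bigr)^k\ge\varepsilon^k(1-e^{-\ell/2})^k\ge\varepsilon^k/2.$$

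Reveal the $2k$ rules one at a time. The conditional mean of $W$ under $\pi$ is obtained by replacing the unrevealed rules by $c$. Each martingale increment therefore has the form $\langle h-c,\phi\rangle$, where $|\phi|\le1$ and $\phi$ is determined by the earlier rules. Applying (D.1) $2k$ times gives $\mathbb E_\pi e^{\tau(W-\bar W)}\le e^{k\tau^2/\ell}$. Hence
$$\pi(W\le\bar W/2)\le e^{-\ell\bar W^2/(16k)}.$$

By Theorem 5 and Jensen's inequality, the density of $\mu_0$ with respect to $\pi$ is at most $1/\mathbb E_\pi e^{-NW}\le e^{N\bar W}$. Also, $N\le\varepsilon^k\ell/(64k)\le\bar W\ell/(32k)$. Thus
$$\mu_0(W\le\bar W/2)\le e^{-\ell\bar W^2/(32k)}\le|T|^{-\varepsilon^{2k}/(128k)}.$$
Outside this event, $P(A)\ge\varepsilon^k/4$, and (2.2) completes the proof. ∎

## E Details of the Examples

**Example 10.** Let $A_\omega=\{|\omega\cdot\xi|\ge1/2\}$. Outside this set, $|\omega\cdot\xi+s-1/2|<1$, so $f_\omega=g$. Theorem 5 and Lemma 4(c), with $N=3K$, give total variation error at most
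$$2\exp\bigl(-0.14^2K/9.12\bigr)\le2e^{-K/500}.$$

For fixed $\omega\ne0$ and $d\ge2$, the variable $\omega\cdot\xi$ has the law of $\|\omega\|\xi_1$, which is symmetric and continuous. Hence
$$\mathrm{DP}(f_\omega)=P\bigl(-\tfrac12<z+\omega\cdot\xi\le\tfrac12\bigr)=P\bigl(\tfrac12<\|\omega\|\xi_1\le\tfrac32\bigr).$$
As $d\to\infty$, $\xi_1$ converges in law to a standard normal variable, which gives this interval mass greater than $0.24$. So there is an absolute $\eta>0$ such that $\mathrm{DP}(f_\omega)\ge0.2$ whenever $d$ is large and $\bigl|\|\omega\|-1\bigr|\le\eta$.

Under $\pi$, the last condition fails with probability at most $2e^{-c_0d}$ for an absolute $c_0>0$. The density of $\mu_0$ with respect to $\pi$ is at most $e^{3K}$. Taking $c=c_0/4$ proves the claim about the attack.

For the converse, a class of VC dimension $v$ satisfies $\ln M(\mathcal F,\delta)=O(v\ln(2/\delta))$ [12]. Linear threshold rules in $(s,z,\xi)$ have $v\le d+3$. Theorem 7(b) therefore gives a $0.2$-audit with $O(d)$ records.

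**Example 12.** Let $a$ be the minority value of $s$, and put $\mathcal H'=\{h\cdot\mathbb I(s=a):h\in\mathcal H\}$. The class $\mathcal H^{[2]}$ satisfies the condition of Theorem 7(a) for $\mathcal H'$, with $g\equiv0$.

Passing from $\mathcal H$ to $\mathcal H'$ multiplies all distances by $p$. Let $N'=2K+O(\sqrt K)$ be as in Appendix C. Then (B.1) for $\mathcal H'$ is the hypothesis of Lemma 13 for $\mathcal H$, with $\lambda=pN'$ and $\delta=2\varepsilon/p$.

Choose $\eta\in(0,1]$ with $2p(1+\eta)<1$. For $K$ large in terms of $p$, we have $K\ge(1+\eta)\lambda$. Lemma 13 with $m=K$ proves the claim.
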